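# LEARNABILITY IN MULTIVARIATE DEEP EVIDENTIAL REGRESSION: WHICH GAUGES REVEAL THE EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multivariate Deep Evidential Regression uses an evidence parameter $\kappa$ to split predictive covariance into aleatoric and epistemic parts. A recent theorem identifies $\kappa$ by factoring the prior scale matrix into a restricted amplitude and a normalized shape. It holds for every normalization, or *gauge*. We show that estimating $\kappa$ uniformly over shape heads depends sharply on the gauge. We take the location and degrees of freedom as known and the amplitude class as compact and scale-separated. The shape is an arbitrary function of a nonatomic input, with eigenvalues in a fixed band around one. If the gauge is the $p$-th power mean of the eigenvalues, then in output dimension $d\ge4$ uniform consistency is possible exactly for $p\in\{0,\pm1,\pm\infty\}$. Dimension three adds exactly $p=\pm\frac12$, and in dimension two every $p$ works. In all other cases the minimax error stays bounded away from zero, however narrow the band. For $d\ge3$ and a known amplitude function, the determinant and harmonic-mean gauges have exact rates $(\log n)^{d/2}/\sqrt n$ and $(\log n)^{d/2+2}/\sqrt n$. The trace gauge has rate $1/\sqrt n$ when fourth moments are finite.

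## 1 INTRODUCTION

Deep Evidential Regression (DER; Amini et al., 2020) trains a network to output a prior on the mean and variance of its target. The multivariate version (Meinert & Lavin, 2021) outputs a Normal-Inverse-Wishart prior with scale matrix $\Psi(x)$ and evidence $\kappa$. It reports a fraction $1/(1+\kappa)$ of the predictive covariance as epistemic. The likelihood involves these two outputs only through $(1+1/\kappa)\Psi(x)$, so without further restrictions that fraction is arbitrary.

Anonymous (2027, Theorem 3.4) removes the ambiguity by writing $\Psi(x)=s(x)S(x)$ with $g(S(x))=1$, where $g$ is positively homogeneous of degree one. If no two admissible amplitudes $s$ are proportional, the predictive law determines $\kappa$. The theorem allows any gauge $g$ and any shape function $S$. Its standard examples are the trace and the determinant, and that paper leaves finite-sample recovery open.

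We ask for which gauges this theorem can be strengthened to a finite-sample guarantee. The obstacle is that each input carries one label. If $S(x)$ varies rapidly, the sample reveals only a mixture over shapes, and the amplitude must be read from that mixture.

We prove three results in the model of Section 2.

- **A criterion for smooth gauges.** For $d\ge3$, a smooth orthogonally invariant gauge permits uniform estimation near the identity shape exactly when its unit level set is locally cut out by a spherical average $\mathbb E\,\psi(\theta^\top S\theta)$. Otherwise, different evidence values yield exactly equal mixtures (Theorem 3.1).
- **A classification of power means.** For shapes with eigenvalues in a fixed band, we decide every exponent in every dimension $d\ge2$. The Frobenius gauge, for example, fails for all $d\ge3$ (Theorem 3.2).
- **Matching bounds.** For $d\ge3$ and known $s$, we find the minimax rates of the geometric and harmonic means, including the powers of $\log n$, and of the arithmetic mean under a fourth-moment condition. Without the eigenvalue band, no estimator under the determinant gauge has smaller worst-case error than a constant guess (Theorem 3.3).

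Section 2 defines the problem and reviews earlier work. Section 3 states the results, and the appendices contain the full proofs.

## 2 Problem and Prior Work

### 2.1 Gauge-fixed parameterization

Let $d\ge2$ and let $P_X$ be a nonatomic law on a standard Borel space. We fix the location at zero and the predictive degrees of freedom at a known $q>0$. With $c(\kappa)=1+1/\kappa$, the Student-$t$ predictive is the conditional law of

$$Y=\sqrt{c(\kappa)s(X)}\;S(X)^{1/2}Z/\sqrt V,\qquad Z\sim N(0,I_d),\quad V\sim\chi^2_q, \tag{1}$$

where $X,Z,V$ are independent.

Gauges are orthogonally invariant. Thus $g(S)=G(\lambda)$ for a symmetric function $G$ of the eigenvalues, which we take to be positive, continuous and homogeneous of degree one, with $G(\mathbf 1)=1$. The power-mean gauges are

$$g_p(S)=\big(\operatorname{tr}(S^p)/d\big)^{1/p},\qquad g_0=\det{}^{1/d},\qquad g_{\infty}=\lambda_{\max},\qquad g_{-\infty}=\lambda_{\min}.$$

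### 2.2 Shape classes and learnability target

The parameters range over the following sets.

- The evidence lies in $[\kappa_-,\kappa_+]$, where $0<\kappa_-<\kappa_+<\infty$.
- The amplitude lies in $\mathcal F_s=\{s_w:w\in W\}$. Here $W$ is a nonempty compact metric space, and $s_w(x)>0$ is continuous in $w$ and measurable in $x$. The class is *scale-separated*: $s_{w'}=a s_w$ almost everywhere implies $a=1$.
- The shape is any measurable $S$ with $g(S(x))=1$ and eigenvalues in $[1/K,K]$, where $K>1$. Setting $K=\infty$ removes the band.

For $n$ independent observations of $(X,Y)$, define

$$\mathcal R_n(g,K)=\inf_{\hat\kappa}\ \sup_{\kappa,s,S}\ \mathbb E|\hat\kappa-\kappa|.$$

The evidence is *learnable* if $\mathcal R_n(g,K)\to0$. It is identifiable in every one of these models. Our lower bounds also hold in any larger model, such as one with unknown location or degrees of freedom.

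**Notation.** The vector $\theta$ is uniform on the unit sphere, and $\Phi(\lambda,\theta)=\sum_i\lambda_i\theta_i^2$. For a finite signed measure $\pi$ on spectra, $T\pi$ is the image under $\Phi$ of the product of $\pi$ with the law of $\theta$. Section A lists recurring symbols.

### 2.3 Prior work and our positioning

Table 1: Earlier results on gauges and covariance mixtures, and the results proved here.

| Work or result | Setting | Conclusion |
|---|---|---|
| Anonymous (2027) | Known conditional law; scale-separation | Every gauge identifies $\kappa$ |
| Paindaveine (2008) | One common shape | The determinant makes scale and shape orthogonal |
| Letac & Massam (2018) | Unrestricted covariance mixtures | The mixing law is not identifiable |
| Theorems 3.1 and 3.2 | Arbitrary shape head in a band | Criterion and power-mean classification |
| Theorem 3.3 | As above; known $s$, $d\ge3$ | Exact rates for $p=0,-1$, and for $p=1$ if $q>4$ |

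**Evidential identifiability.** Meinert et al. (2023) and Jürgens et al. (2024) describe the non-uniqueness of unrestricted evidential outputs. Our lower bounds concern models in which that non-uniqueness has already been removed.

**Scale and shape.** With one common shape, the determinant is the normalization that makes the information matrix block diagonal (Paindaveine, 2008; see also Fortunati et al., 2025). When the shape varies freely with the input, we find that the trace can give a strictly better rate.

**Mixtures and nuisance parameters.** Replacing many nuisance parameters by a mixing law is the classical treatment of the problem of Neyman & Scott (1948), due to Kiefer & Wolfowitz (1956). Amari & Kawanabe (1997) study estimating functions in such models, and our certificates are a related notion. The closest mixture result is that of Letac & Massam (2018, Theorem 4.2), who reduce rotation-invariant Gaussian covariance mixtures to scalar mixtures through the operator $T$. We use their reduction. The new question is whether two *positive* measures on *different level sets of a gauge* can have the same image under $T$.

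**Spherical averages.** The functions $\mathbb E\,\psi(\Phi)$ are Dirichlet averages. Their differential equations, their inversion formula and the elliptic-integral formulas used below are classical (Carlson, 1977; DLMF, Chapter 19).

## 3 Theory

### 3.1 Learnability of a gauge

**Definition 3.1** (Certificate). A *certificate* for $g$ is a smooth function $\psi$ near $1$ such that $\psi'(1)\ne0$ and $\mathbb E\,\psi(\theta^\top S\theta)=0$ for all $S$ near $I_d$ with $g(S)=1$.

**Theorem 3.1** (Gauge criterion). *Let $d\ge3$ and let $G$ be smooth near $\mathbf 1$.*

*(a) If $g$ has a certificate, the evidence is learnable for all $K>1$ sufficiently close to one.*

*(b) Suppose $g$ has no certificate, and let $K>1$. For every $a$ sufficiently close to one, there are random shapes $S,S'$ of gauge one, with eigenvalues in $[1/K,K]$ and independent of $(Z,V)$, such that*

$$S^{1/2}Z/\sqrt V\quad\text{and}\quad\sqrt a\,S'^{1/2}Z/\sqrt V$$

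*have the same law. Consequently $\inf_n\mathcal R_n(g,K)>0$, even when $s$ is known.*

*Proof sketch.* Fix one eigenvalue and average over the others within the level set, which is possible because $d\ge3$. This turns $T$ into an elliptic operator in one variable. Fredholm theory then shows that certificates are the only obstruction to solving $T\pi=f$ on the level set. We solve for the change caused by a small change of amplitude. The solution is dominated by a fixed positive measure, so adding it preserves positivity. Section B gives the proof. □

**Theorem 3.2** (Power-mean classification). *Let $1<K<\infty$ and $p\in[-\infty,\infty]$. The evidence is learnable under $g_p$ exactly in the following cases.*

| Output dimension | Learnable exponents |
|---|---|
| $d=2$ | every $p$ |
| $d=3$ | $0,\ \pm\frac12,\ \pm1,\ \pm\infty$ |
| $d\ge4$ | $0,\ \pm1,\ \pm\infty$ |

*In every other case the conclusion of Theorem 3.1(b) holds.*

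*Proof sketch.* Spherical averages satisfy an overdetermined differential system. With $k=1/p$, its compatibility conditions on the level set force $(k^2-1)(k^2-4)=0$ when $d=3$, and $k^2=1$ when $d\ge4$. Every remaining finite exponent has an explicit certificate. The case $d=2$ and the extreme eigenvalues are settled by the support of the mixture. See Section C. □

The extra exponents in dimension three come from an identity. For $S\in\mathrm{SPD}(3)$, put $r=(\theta^\top S\theta)^{1/2}$ and $\sigma=\operatorname{tr}S^{1/2}$. Then

$$\mathbb E\left[\frac1r-\frac1{\sigma-r}-\frac2{\sigma+r}\right]=0. \tag{2}$$

### 3.2 Rates of recovery

**Theorem 3.3** (Minimax rates). *Let $d\ge3$ and let $\mathcal F_s$ consist of one known function. For $1<K<\infty$, as $n\to\infty$,*

$$\mathcal R_n(g_0,K)\asymp\frac{(\log n)^{d/2}}{\sqrt n},\qquad \mathcal R_n(g_{-1},K)\asymp\frac{(\log n)^{d/2+2}}{\sqrt n}.$$

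*If $q>4$, then $\mathcal R_n(g_1,K)\asymp n^{-1/2}$ for $1<K\le\infty$. For every $p\le0$ and every $n$,*

$$\mathcal R_n(g_p,\infty)=(\kappa_+-\kappa_-)/2.$$

*Implied constants depend only on $d,q,K,\kappa_-,\kappa_+$.*

*Proof sketch.* The trace is read from a second moment. The determinant is read from the label density at the origin, and the harmonic mean from its relative curvature there. For the lower bounds, the range of $T$ found in Theorem 3.1 lets us realize a nearly invisible perturbation by shapes that obey the gauge exactly. See Section D. □

Thus, for unrestricted shapes with $d\ge4$, $q>4$ and known $s$, the trace is the only power mean of finite order under which the evidence is learnable.

## 4 Conclusion

All gauges identify the evidence from the predictive law, but they differ in what a sample reveals. In dimension at least four, with shapes in a fixed band, a uniform guarantee exists for exactly three power means of finite order: arithmetic, geometric and harmonic. The results give a statistical reason to prefer trace normalization when the shape head is flexible.

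**Limitations and open questions.** The lower bounds are minimax statements. They do not exclude consistency at one fixed shape function or within a small fixed architecture, although for finite $K$ they extend to ReLU shape heads of width $O(n^2)$ under the condition in Remark B.2. Different gauges define different model classes. The error floor in Theorem 3.1(b) is not quantified. The positive results assume known location and degrees of freedom, and the rates also assume known $s$. Exact rates for $p=\pm\frac12$, for $p=\pm\infty$ and for $d=2$ are not determined here.

## AI use statement

An AI system developed the arguments and wrote this manuscript. The proofs have not been machine-checked.

## References

S. Amari and M. Kawanabe. Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli*, 3, 1997.

A. Amini, W. Schwarting, A. Soleimany, and D. Rus. Deep evidential regression. *NeurIPS*, 2020.

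Anonymous. Identifiability in deep evidential regression: Scalar boundaries and a multivariate gauge. Submitted to *ICLR*, 2027.

B. C. Carlson. *Special Functions of Applied Mathematics*. Academic Press, 1977.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 18 and 19.

S. Fortunati, J.-P. Delmas, and E. Ollila. Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency. arXiv:2506.23213, 2025.

L. Hörmander. *The Analysis of Linear Partial Differential Operators*, volumes I and III. Springer, 1983 and 1985.

M. Jürgens, N. Meinert, V. Bengs, E. Hüllermeier, and W. Waegeman. Is epistemic uncertainty faithfully represented by evidential deep learning methods? *ICML*, 2024.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 1956.

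G. Letac and H. Massam. Gaussian approximation of Gaussian scale mixtures. arXiv:1810.02036, 2018.

N. Meinert and A. Lavin. Multivariate deep evidential regression. arXiv:2104.06135, 2021.

N. Meinert, J. Gawlikowski, and A. Lavin. The unreasonable effectiveness of deep evidential regression. *AAAI*, 2023.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

D. Paindaveine. A canonical definition of shape. *Statistics & Probability Letters*, 78, 2008.

# A SYMBOL MAP

| Symbol | Meaning |
|---|---|
| $M_K$ | $\{\lambda\in[1/K,K]^d:G(\lambda)=1\}$; the whole level set if $K=\infty$ |
| $aM_K$ | dilate of $M_K$ by $a$ |
| $u_\psi(\lambda)$ | $\mathbb E\,\psi(\Phi(\lambda,\theta))$, so that $\int\psi\,dT\pi=\int u_\psi\,d\pi$ |
| $\rho$ | $\lVert Z\rVert^2/V$ |
| $P_\pi$ | law of $\rho\tau$, with $\tau\sim T\pi$ independent of $\rho$ |
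| $\gamma$ | $(d-1)/2$ |

The variable $\rho$ has density proportional to $r^{d/2-1}(1+r)^{-(d+q)/2}$, and

$$\mathbb E\rho^z=\frac{\Gamma(d/2+z)\Gamma(q/2-z)}{\Gamma(d/2)\Gamma(q/2)},\qquad -d/2<\operatorname{Re}z<q/2. \tag{3}$$

# B FULL PROOFS: THE GAUGE CRITERION

### B.1 Reduction to mixtures

Say that $g$ *separates mixtures at $K$* if $T\pi=T\pi'$ implies $a=a'$ whenever $\pi$ and $\pi'$ are probability measures on $aM_K$ and $a'M_K$.

**Lemma B.1.** *(a) Let $\kappa,\kappa'\in[\kappa_-,\kappa_+]$, and let $\pi,\pi'$ be probability measures on $c(\kappa)M_K$ and $c(\kappa')M_K$. Then*

$$\mathcal R_n(g,K)\ge\tfrac12|\kappa-\kappa'|\,\big(1-\mathrm{TV}(P_\pi^{\otimes n},P_{\pi'}^{\otimes n})\big).$$

*(b) If $K<\infty$ and $g$ separates mixtures at $K$, the evidence is learnable.*

*Proof.* (a) Fix $s$ and partition the input space into $m$ cells of equal probability. Independently on each cell, set $c(\kappa)S=U\operatorname{diag}(\lambda)U^\top$, with $U$ Haar orthogonal and $\lambda\sim\pi$. This defines a prior on admissible shapes. Define a second prior from $(\kappa',\pi')$.

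The inputs occupy distinct cells with probability at least $1-n^2/(2m)$. Given such inputs, the vectors $Y_i/\sqrt{s(X_i)}$ are independent and rotation invariant, and their squared norms have law $P_\pi$ or $P_{\pi'}$. The two marginal laws of the sample therefore have total variation distance at most

$$\mathrm{TV}(P_\pi^{\otimes n},P_{\pi'}^{\otimes n})+n^2/(2m).$$

Integrate $|\hat\kappa-\kappa|+|\hat\kappa-\kappa'|\ge|\kappa-\kappa'|$ against the minimum of these two laws, and let $m\to\infty$.

(b) Enlarge the model by drawing the spectrum at $x$ from a Markov kernel $\pi_x$ on the compact set $M_K$. These kernels form a compact metrizable set in the weak-* topology of the dual of $L^1(P_X;C(M_K))$. So the set of triples $(\kappa,w,\pi_\cdot)$ is compact.

Enumerate as $e_1,e_2,\dots$ the expectations $\mathbb E[1_\Omega(X)e^{-t\|Y\|^2}]$, where $\Omega$ ranges over a countable generating algebra and $t>0$ is rational. Each is continuous in the triple. Indeed, its integrand against the kernel is continuous in $(\kappa,w)$ as an element of $L^1(P_X;C(M_K))$, by dominated convergence.

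The sequence $(e_l)$ determines the law of $\|Y\|^2$ given $X=x$ almost everywhere. By (3), the characteristic function of $\log\rho$ has no zeros. Hence the conditional law of $c(\kappa)s_w(x)\Phi$ is also determined. Separation of mixtures gives $c(\kappa)s_w(x)$, and scale-separation gives $\kappa$.

By compactness, $\kappa$ is a uniformly continuous function of $(e_l)$ in the metric $\sum_l2^{-l}|e_l-e_l'|$. The sequence of empirical averages has expected distance at most $n^{-1/2}$ from the truth. From a fixed countable dense set of triples, choose the first whose distance to the empirical sequence is within $1/n$ of the infimum. Its $\kappa$ is uniformly consistent. □

*Remark B.2.* Up to constants, $m=4n^2$ cells suffice in our finite-$K$ lower bounds. If some linear function of the features has a continuous distribution, the cells can be intervals of that function. Interpolate the raw Cholesky outputs linearly across gaps of total probability at most $1/(8n)$. This gives a one-hidden-layer ReLU head with $O(n^2)$ units and unrestricted weights. Starting from a narrower eigenvalue band keeps the interpolated, normalized shapes admissible.

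### B.2 Uniqueness of certificates

For the rest of Section B, $d\ge3$ and $G$ is smooth near $\mathbf 1$. Subscripts $i,j$ on $G$, $u$ and $h$ denote partial derivatives. Symmetry and homogeneity give $G_i(\mathbf 1)=1/d$. We can therefore choose $A<1<B$ arbitrarily close to one so that

$$G(A,B,1,\dots,1)=1, \tag{4}$$

and so that $G$ is smooth with positive partial derivatives near $[A,B]^d$. Put

$$M=\{\lambda\in(A,B)^d:G(\lambda)=1\},\qquad \mathcal N=\{\psi\in C^\infty(A,B):u_\psi=0\text{ on }M\}.$$

Apply the rotation field $\theta_i\partial_{\theta_j}-\theta_j\partial_{\theta_i}$ to $\theta_i\theta_j\psi'(\Phi)$ and integrate over the sphere. For $u=u_\psi$ this gives the Euler–Poisson–Darboux equations

$$2(\lambda_i-\lambda_j)u_{ij}=u_i-u_j\qquad(i\ne j). \tag{5}$$

**Lemma B.3.** *If $\psi\in\mathcal N$ and $\psi'(1)=0$, then $\psi=0$. Hence $\dim\mathcal N\le1$, and every nonzero element of $\mathcal N$ is a certificate.*

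*Proof.* Write $u_\psi=h\cdot(G-1)$ with $h$ smooth. Differentiating at $\mathbf 1$ gives $h(\mathbf 1)=\psi'(1)=0$. On $M$, equation (5) becomes

$$\frac{h_i}{G_i}+\frac{h_j}{G_j}=\frac{1}{G_iG_j}\left(\frac{G_i-G_j}{2(\lambda_i-\lambda_j)}-G_{ij}\right)h.$$

The coefficient on the right is smooth because $G$ is symmetric, and the equation extends to coinciding coordinates by continuity.

Subtract the equation for $(2,3)$ from that for $(1,3)$. The result is a homogeneous linear ordinary differential equation for $h$ along the field $\partial_1/G_1-\partial_2/G_2$. Thus $h$ vanishes on the curve $\{(x,y,1,\dots,1)\in M\}$, which passes through $\mathbf 1$.

On the rectangle $(A,1)\times(1,B)$, the function $v(x,y)=u_\psi(x,y,1,\dots,1)$ satisfies

$$v_{xy}=\frac{v_x-v_y}{2(x-y)}.$$

Both $v$ and its gradient vanish on a strictly decreasing curve, which by (4) joins the corners $(A,B)$ and $(1,1)$. Every point off the curve is the vertex of a compact characteristic triangle in the rectangle with its base on the curve. Uniqueness for the linear hyperbolic Cauchy problem gives $v=0$.

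Let $x\uparrow1$. Since $\theta_2^2\sim\mathrm{Beta}(1/2,\gamma)$, we obtain

$$\int_0^z\psi(1+t)\,t^{-1/2}(z-t)^{\gamma-1}\,dt=0\qquad(0<z<B-1).$$

Fractional integration is injective, so $\psi=0$ on $(1,B)$. Letting $y\downarrow1$ gives the same on $(A,1)$. □

### B.3 The range of the mixing operator

Let $\mathcal H$ be the space of real functions in the Sobolev space $H^{\gamma+1}(\mathbb R)$ with support in $[A,B]$. Shrinking supports and mollifying shows that $C_c^\infty(A,B)$ is dense in $\mathcal H$.

We use these standard facts (Hörmander, Sections 7.7 and 18.1):

- the stationary and nonstationary phase expansions, with smooth parameters;
- a pseudodifferential operator of order $m$ maps $H^r$ to $H^{r-m}$, with norm controlled by finitely many symbol seminorms;
- its commutator with a smooth cutoff has order $m-1$;
- a distribution annihilated by an elliptic operator on an open set is smooth there.

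**Proposition B.4.** *For $a$ near one there are nonzero finite positive measures $\pi_a$ on $\{G=a\}\cap[A,B]^d$, and there is a closed subspace $\mathcal V\subseteq\mathcal H$, with the following properties.*

*(i) The difference $T\pi_a-T\pi_1$ lies in $\mathcal H$ and tends to zero there as $a\to1$.*

*(ii) Every $f\in\mathcal V$ equals $T(h\pi_1)$ for a function $h$ with $\|h\|_\infty\le C\|f\|_{\mathcal H}$.*

*(iii) Every continuous functional annihilating $\mathcal V$ is given on $C_c^\infty(A,B)$ by an element of $\mathcal N$.*

*Proof. Step 1: charts.* Fix $t_0\in[A,B]$. Since $d\ge3$, condition (4) and monotonicity give

$$G(t_0,A,\dots,A)<1<G(t_0,B,\dots,B).$$

So $G(t_0,y_0,\dots,y_0)=1$ for some $y_0\in(A,B)$. At this point, the tangent space of $\{G=1,\lambda_1=t_0\}$ consists of the vectors $(0,v_2,\dots,v_d)$ with zero sum. Move within this slice in a direction for which the $v_i$ are distinct and nonzero. We reach a point with distinct coordinates, with $\lambda_1=t_0$ and the others in $(A,B)$.

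Near that point, parameterize $\{G=a\}$ by $t=\lambda_1$ and $y=(\lambda_2,\dots,\lambda_{d-1})$. Choose an open interval $I\ni t_0$ and a smooth compactly supported probability density $\chi(y)$. Take them so localized that, for $a$ near one, the coordinates keep their strict order and $\lambda_2,\dots,\lambda_d$ stay in a compact subset of $(A,B)$. If $t_0$ is interior, take $I\subset(A,B)$. Otherwise, let $I$ contain only one endpoint.

For $h$ compactly supported in $I$, let $T_{I,a}h$ be $T$ applied to the measure $h(t)\chi(y)\,dt\,dy$ in this chart. If $h$ is supported in $[A,B]$, so is $T_{I,a}h$.

*Step 2: ellipticity.* The Fourier transform of $T_{I,a}h$ is

$$\int h(t)e^{-it\xi}m(t,\xi,a)\,dt,\qquad m(t,\xi,a)=\int\chi(y)\,\mathbb E\,e^{-i\xi(\Phi-t)}\,dy.$$

The phase $\Phi-t=\sum_{i\ge2}(\lambda_i-t)\theta_i^2$ is critical in $\theta$ only at the points $\pm e_i$. For $i\ge2$, its $y$-gradient there is $\nabla_y\lambda_i$. This is nonzero because $d\ge3$ and the partial derivatives of $G$ are positive. Hence the part of $m$ coming from outside a neighborhood of $\pm e_1$ decreases rapidly in $\xi$, with all its derivatives.

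Near $\pm e_1$, the coordinates $|\lambda_i-t|^{1/2}\theta_i$ turn the phase into a fixed nondegenerate quadratic form. Let $n_-$ and $n_+$ count the coordinates below and above $t$, so that $n_-+n_+=2\gamma$. Stationary phase gives

$$m(t,\xi,a)=b(t,a)J(\xi)+m'(t,\xi,a),\qquad J(\xi)=(1-i\xi)^{-n_-/2}(1+i\xi)^{-n_+/2}.$$

Here $b$ is a positive constant times $\int\chi\prod_{i\ge2}|\lambda_i-t|^{-1/2}dy$. The remainder $m'$ is a symbol of order $-\gamma-1$ that depends smoothly on $a$. Writing $J$ also for the Fourier multiplier, we have

$$T_{I,a}h=J\big(b(\cdot,a)h\big)+E_ah. \tag{6}$$

On functions supported in a fixed compact subset of $I$, the operator $E_a:H^r\to H^{r+\gamma+1}$ is bounded and norm-continuous in $a$.

In the chart at $B$ we have $n_+=0$. By the Paley–Wiener theorem, $J^{-1}=(1-i\xi)^\gamma$ then preserves support in $(-\infty,B]$. In the chart at $A$, the operator $J^{-1}$ likewise preserves support in $[A,\infty)$.

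*Step 3: an inverse up to a compact operator.* Cover $[A,B]$ by finitely many of these intervals $I_j$. Choose $\omega_j\in C_c^\infty(I_j)$ with $\sum_j\omega_j=1$ on $[A,B]$. Choose nonnegative $\zeta_j\in C_c^\infty(I_j)$ equal to one on $\operatorname{supp}\omega_j$. For $f\in\mathcal H$, put

$$Q_jf=\frac{\zeta_j}{b_j(\cdot,1)}\,J_j^{-1}(\omega_jf).$$

This real function lies in $H^1$ and, by Step 2, is supported in $[A,B]$. The embedding $H^1\subset L^\infty$ gives

$$|Q_jf|\le C\|f\|_{\mathcal H}\,\frac{\zeta_j1_{[A,B]}}{b_j(\cdot,1)}. \tag{7}$$

By (6),

$$T_{I_j,1}Q_jf=\omega_jf+[J_j,\zeta_j]J_j^{-1}(\omega_jf)+E_{j,1}Q_jf.$$

The last two terms are bounded maps from $\mathcal H$ to $H^{\gamma+2}$, and their sum is supported in $[A,B]$. By Rellich's theorem, $\mathcal L=\sum_jT_{I_j,1}Q_j$ is the identity plus a compact operator on $\mathcal H$. Its range is therefore closed and has finite codimension.

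*Step 4: the remaining directions.* Let $M^\circ$ be the dense open subset of $M$ on which the coordinates are distinct. The map $\Phi$ is a submersion on the product of $M^\circ$ with the sphere, since $d\lambda_i\ne0$ on $M$. Hence $T\alpha\in C_c^\infty(A,B)$ for every smooth compactly supported signed density $\alpha$ on $M^\circ$.

Let $\mathcal V$ be the span of $\mathcal L\mathcal H$ and all these $T\alpha$. It contains a closed subspace of finite codimension. So it is closed, and it is spanned by $\mathcal L\mathcal H$ and finitely many $T\alpha_1,\dots,T\alpha_m$. Choose a nonnegative smooth compactly supported density $\alpha_0$ on $M^\circ$ that dominates every $|\alpha_l|$.

Define $\pi_a$ as the dilate of $\alpha_0$ by $a$, plus the sum of the chart measures

$$\frac{\zeta_j(t)1_{[A,B]}(t)}{b_j(t,a)}\,\chi_j(y)\,dt\,dy\quad\text{on }\{G=a\}.$$

For each chart measure, the leading term in (6) is $J_j(\zeta_j1_{[A,B]})$, which does not depend on $a$. The remainder is continuous in $a$ with values in $H^{\gamma+1}$, by the case $r=0$ of the bound on $E_a$. The dilates of $T\alpha_0$ are also continuous in that space. This proves (i).

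By the open mapping theorem, each $f\in\mathcal V$ can be written as

$$f=\mathcal Lf'+\sum_lc_lT\alpha_l,\qquad \|f'\|_{\mathcal H}+\sum_l|c_l|\le C\|f\|_{\mathcal H}.$$

By (7), the corresponding signed measure on spectra is dominated by $C'\|f\|_{\mathcal H}\pi_1$. This proves (ii).

Finally, let $\psi$ annihilate $\mathcal V$, and extend it to an element of $H^{-\gamma-1}(\mathbb R)$. For $h\in C_c^\infty(I_j\cap(A,B))$, the function $T_{I_j,1}h$ has the form $T\alpha$. So the transpose of $T_{I_j,1}$ annihilates $\psi$ on $I_j\cap(A,B)$. This operator is elliptic by (6), and hence $\psi$ is smooth on $(A,B)$. Now $\int u_\psi\,d\alpha=0$ for every $\alpha$, so $u_\psi$ vanishes on $M^\circ$ and therefore on $M$. This proves (iii). □

**Proof of Theorem 3.1.** (a) After changing its sign if necessary, a certificate is strictly increasing on $[1/K,K]$ and valid on $M_K$, for $K$ close to one. Suppose a law $\mu$ arises under $T$ from both $aM_K$ and $a'M_K$, with $a<a'$. Then $\psi(t/a)$ and $\psi(t/a')$ both have $\mu$-integral zero. But the first is strictly larger on the support of $\mu$. So $g$ separates mixtures, and Lemma B.1(b) applies.

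(b) Choose $[A,B]\subset(1/K,K)$. Lemma B.3 gives $\mathcal N=\{0\}$, so $\mathcal V=\mathcal H$ by (iii) and density. For $a$ near one, (i) and (ii) give

$$T\pi_a=T\big((1+h)\pi_1\big),\qquad\|h\|_\infty<1.$$

Both mixing measures are positive, and they have equal mass because $T$ preserves mass. Normalize them. They lie on $aM_K$ and $M_K$, and adding Haar eigenvectors gives $aS'$ and $S$. The two vectors in the theorem are rotation invariant and their norms have the same law, so they have the same law.

Choose $\kappa$ in the interior of its range and $\kappa'\ne\kappa$ with $c(\kappa')=a\,c(\kappa)$. Dilate both measures by $c(\kappa)$. Lemma B.1(a) gives $\mathcal R_n\ge|\kappa-\kappa'|/2$ for every $n$. □

# C FULL PROOFS: POWER MEANS

### C.1 Exponents without a certificate

Let $d\ge3$, let $p$ be finite and nonzero, and suppose $g_p$ has a certificate $\psi$. Put $k=1/p$ and use the coordinates $x_i=\lambda_i^p$. Near $\mathbf 1$, write

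$$u_\psi=h\cdot\Big(\sum_ix_i-d\Big),\qquad h(\mathbf 1)=k\psi'(1)/d\ne0.$$

Let $H=\log|h|$, and take derivatives in $x$. On the plane $\sum_ix_i=d$, equation (5) becomes

$$2(\partial_i+\partial_j)H=-D_{ij},\qquad D_{ij}=D(x_i,x_j),\qquad D(x,y)=k\,\frac{x^{k-1}-y^{k-1}}{x^k-y^k}. \tag{8}$$

The function $D$ extends analytically across $x=y$, where (8) holds by continuity. It is symmetric and homogeneous of degree $-1$. The binomial series gives

$$F(\tau):=D(1-\tau,1+\tau)=F_0+F_2\tau^2+F_4\tau^4+O(\tau^6),$$

$$F_0=k-1,\qquad F_2=-\frac{(k-1)(k-2)}3,\qquad F_4=\frac{(k-1)(k-2)(k^2+3k-13)}{45}.$$

**Case $d\ge4$.** Equation (8) implies $D_{12}+D_{34}=D_{13}+D_{24}$. Evaluate this at $(1+\tau,1-\tau,1+\tau,1-\tau,1,\dots,1)$ to get $F(\tau)=F_0/(1-\tau^2)$. Thus

$$0=F_0-F_2=(k^2-1)/3,$$

and $p=\pm1$.

**Case $d=3$.** Subtracting pairs of equations in (8) gives

$$2(\partial_1-\partial_3)H=D_{23}-D_{12},\qquad 2(\partial_2-\partial_3)H=D_{13}-D_{12}.$$

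The two vector fields are tangent to the plane and commute. Hence, on the plane,

$$e(x_1,x_2)+e(x_2,x_3)+e(x_3,x_1)=0,\qquad e=(\partial_y-\partial_x)D. \tag{9}$$

By homogeneity,

$$e(m-r,m+r)=m^{-2}F'(r/m)=2F_2\,r/m^3+4F_4\,r^3/m^5+O(r^5).$$

Write $x_i=1+y_i$ with $\sum_iy_i=0$. For the pair $(x_1,x_2)$ we have $r=(y_2-y_1)/2$ and $m^{-3}=1+\frac32y_3+\frac32y_3^2+O(|y|^3)$.

Let $\Delta=\sum_{\rm cyc}(y_2-y_1)y_3^2$, a cubic that does not vanish identically on the plane. We have

$$\sum_{\rm cyc}(y_2-y_1)=\sum_{\rm cyc}(y_2-y_1)y_3=0,\qquad\sum_{\rm cyc}(y_2-y_1)^3=-3\Delta.$$

The left side of (9) therefore equals

$$\tfrac32(F_2-F_4)\Delta+O(|y|^4)=-\frac{(k^2-1)(k^2-4)}{30}\,\Delta+O(|y|^4).$$

So $p\in\{\pm\frac12,\pm1\}$. Theorem 3.1(b) now gives every negative case of Theorem 3.2.

### C.2 Exponents that separate mixtures

Let $\mu=T\pi$, where $\pi$ is a probability measure on $aM_K$. By Lemma B.1(b), it suffices to recover $a$ from $\mu$.

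**Extreme eigenvalues.** For fixed $\lambda$, the support of $\Phi$ is $[\lambda_{\min},\lambda_{\max}]$. So $a=\max\operatorname{supp}\mu$ when $p=\infty$, and $a=\min\operatorname{supp}\mu$ when $p=-\infty$.

**Dimension two.** The intervals $[\lambda_{\min},\lambda_{\max}]$ on a level set of $g_p$ are nested. By compactness, the convex hull of $\operatorname{supp}\mu$ is one of them. The $p$-mean of its endpoints is $a$.

**Arithmetic and geometric means.** For $p=1$ we have $a=\int t\,d\mu$. Next, the map $\theta\mapsto S^{1/2}\theta/\|S^{1/2}\theta\|$ of the sphere has Jacobian $(\det S)^{1/2}(\theta^\top S\theta)^{-d/2}$. Therefore

$$\mathbb E\Big[(\theta^\top S\theta)^{-d/2}f\big(1/(\theta^\top S\theta)\big)\Big]=(\det S)^{-1/2}\,\mathbb E f(\theta^\top S^{-1}\theta). \tag{10}$$

Taking $f=1$ gives $a^{-d/2}=\int t^{-d/2}d\mu$ when $p=0$.

**Changing the sign of $p$.** Weight $\mu$ by $t^{-d/2}$, map $t\mapsto1/t$, and normalize. By (10), the result is a mixture over the reciprocal spectra. Since $g_{-p}(S^{-1})=1/g_p(S)$, separation for $-p$ implies separation for $p$. In particular, for $p=-1$,

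$$a=\int t^{-d/2}d\mu\Big/\int t^{-d/2-1}d\mu. \tag{11}$$

**The exponent $1/2$ in dimension three.** We first prove (2). Let

$$R_F(v_1,v_2,v_3)=\frac12\int_0^\infty\prod_{i=1}^3(z+v_i)^{-1/2}dz.$$

Below, $\{i,j,l\}=\{1,2,3\}$. We use two classical formulas. The reduction formula (DLMF, §19.29(i)) states that, for $b_1,b_2,b_3>0$ and $b_4\ge0$,

$$\mathcal I(b):=\int_0^\infty\prod_{m=1}^4(z+b_m^2)^{-1/2}dz=2R_F(U_1^2,U_2^2,U_3^2),\qquad U_i=b_ib_4+b_jb_l.$$

The duplication formula (DLMF, §19.26(iii)) states that, for positive $U_i$,

$$R_F(U_1^2,U_2^2,U_3^2)=2R_F(W_1,W_2,W_3),\qquad W_i=(U_i+U_j)(U_i+U_l).$$

Let $x_i=\sqrt{\lambda_i}$, so that $\sigma=x_1+x_2+x_3$. Take $b=(x_1,x_2,x_3,\sigma)$. Then

$$U_i=(\sigma-x_j)(\sigma-x_l),\qquad U_i+U_j=\sigma^2-x_l^2,\qquad W_i=(\sigma^2-x_j^2)(\sigma^2-x_l^2).$$

These $W_i$ are the arguments that the reduction formula produces from $b_i'=(\sigma^2-x_i^2)^{1/2}$ and $b_4'=0$. Hence $\mathcal I(b)=2\mathcal I(b')$.

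By (10) with $f=1$, we have $\prod_{i\le3}(z+b_i^2)^{-1/2}=\mathbb E(z+\sum_{i\le3}b_i^2\theta_i^2)^{-3/2}$. Also,

$$\int_0^\infty(z+v^2)^{-3/2}(z+w^2)^{-1/2}dz=\frac2{v(v+w)}\qquad(v>0,\ w\ge0).$$

So $\mathcal I(b)=2\mathcal I(b')$ reads

$$\mathbb E\frac1{r(\sigma+r)}=\mathbb E\frac2{\sigma^2-r^2}.$$

Multiplying by $\sigma$ and taking partial fractions gives (2).

On $aM_K$ we have $\sigma=3\sqrt a$, and $r$ stays in a compact subset of $(0,\sigma)$. The integrand in (2) is strictly increasing in $\sigma$ for $\sigma>r$. So one mixture cannot arise from two values of $a$. This proves separation for $p=\frac12$, hence for $p=-\frac12$, and completes the proof of Theorem 3.2. □

# D FULL PROOFS: MINIMAX RATES

Put $a=c(\kappa)$. The map $\kappa\mapsto a$ is bi-Lipschitz on $[\kappa_-,\kappa_+]$. Since $s$ is known, we observe independent copies of $R=\|Y\|^2/s(X)$. Their law is $P_\pi$ for a probability measure $\pi$ on $aM_K$.

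### D.1 The trace and unrestricted shapes

For $p=1$ and $q>4$, we have $\mathbb ER=ad/(q-2)$ and $R\le ad\rho$. The sample mean gives error $O(n^{-1/2})$, even for $K=\infty$. The submodel $S=I_d$ is a regular scale family with finite Fisher information. Two points at distance of order $n^{-1/2}$ give the matching lower bound.

Now let $p\le0$ and $K=\infty$. For each $a$ and all large $L$, the level set $\{G=a\}$ contains a point $(L,y,\dots,y)$ with $0<y\le a$. At this point $\Phi/L\to\theta_1^2$ almost surely as $L\to\infty$. Since $\log\rho$ has a density and translation is continuous in $L^1$, the law of $R/L$ converges in total variation to that of $\rho\theta_1^2$. The limit does not depend on $a$.

Apply Lemma B.1(a) to $\kappa_-$ and $\kappa_+$, and let $L\to\infty$. This gives $\mathcal R_n\ge(\kappa_+-\kappa_-)/2$, which the midpoint estimator attains.

### D.2 Upper bounds for $p=0$ and $p=-1$

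The law $\mu=T\pi$ is supported in a fixed interval $[t_-,t_+]\subset(0,\infty)$. The density of $R$ is $r^{d/2-1}\varphi(r)$, where

$$\varphi(r)=C_{d,q}\int t^{-d/2}(1+r/t)^{-(d+q)/2}\,d\mu(t).$$

By Section C.2, $a$ is a Lipschitz function of $\varphi(0)$ when $p=0$. By (11), it is a Lipschitz function of $(\varphi(0),\varphi'(0))$ when $p=-1$. Both quantities range over compact intervals that exclude zero, and we clip their estimates to these intervals.

The function $\varphi$ is analytic and uniformly bounded on the disc $|r|\le t_-/2$. On $[0,r_0]$ with $r_0=t_-/8$, its Taylor polynomial of degree $N$ therefore has error $O(4^{-N})$.

Let $p_j$ be the orthonormal polynomials on $[0,r_0]$ for the weight $r^\alpha$, where $\alpha=d/2-1$. The standard Jacobi formulas (DLMF, Chapter 18) give

$$p_j(0)^2=\frac{2j+\alpha+1}{r_0^{\alpha+1}}\binom{j+\alpha}{j}^2,\qquad |p_j'(0)|=\frac{j(j+\alpha+1)}{(\alpha+1)r_0}\,|p_j(0)|.$$

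For $l\in\{0,1\}$, define

$$k_l(r)=1_{[0,r_0]}(r)\sum_{j\le N}p_j^{(l)}(0)\,p_j(r).$$

Integration against $k_l(r)r^\alpha dr$ returns the $l$-th derivative at zero of every polynomial of degree at most $N$. Moreover, $\int k_l^2r^\alpha dr=O(N^{d+4l})$. The sample average of $k_l(R)$ therefore estimates $\varphi^{(l)}(0)$ with mean absolute error

$$O\big(N^{d/2+2l}(n^{-1/2}+4^{-N})\big).$$

Taking $N=\lceil\log n\rceil$ proves both upper bounds.

### D.3 Lower bounds for $p=0$ and $p=-1$

Choose $[A,B]\subset(1/K,K)$ as in Section B.2. Set

$$(\psi,\beta)=\begin{cases}\big(t^{-d/2}-1,\ d/2\big),&p=0,\\ \big(t^{-d/2-1}-t^{-d/2},\ d/2+2\big),&p=-1.\end{cases}$$

By (10), $u_\psi$ vanishes on the whole level set $\{G=1\}$. Lemma B.3 shows that $\psi$ spans $\mathcal N$. Hence the space $\mathcal V$ of Proposition B.4 contains every $f\in\mathcal H$ with $\int\psi f=0$.

*Step 1: a perturbation.* Fix $\eta>0$ with $[e^{-\eta},e^\eta]\subset(A,B)$. Put $j_0=\lceil d+q\rceil$ and $L=2N+d+4$. For large $N$, define $f_N$ by its Mellin transform

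$$m_N(z):=\int t^zf_N(t)\,dt=z\prod_{j=j_0}^N\Big(1-\frac{z+d/4}{j}\Big)^2\left(\frac{\sinh(\eta z/L)}{\eta z/L}\right)^L.$$

The last factor is the moment generating function of an average of $L$ independent uniforms on $[-\eta,\eta]$. In the variable $\log t$, the polynomial factor acts on the density of this average as a real differential operator. So $f_N$ is real and supported in $[e^{-\eta},e^\eta]$.

For $x\ge0$ we have $\prod_{j\le N}(1+x/j)\le e^N(1+x/N)^N$. Together with $|\sin x/x|\le\min(1,1/|x|)$, this gives

$$|m_N(i\xi)|\le C^N|\xi|\,(1+|\xi|/N)^{-d-4}.$$

Also $m_N(0)=0$, $|m_N(-d/2)|\asymp N^{d/2}$ and $|m_N(-d/2-1)|\asymp N^{d/2+2}$. Hence, for some $C_1\ge2$,

$$\|f_N\|_{\mathcal H}\le C_1^N,\qquad\int f_N=0,\qquad\Big|\int\psi f_N\Big|\asymp N^\beta. \tag{12}$$

*Step 2: the perturbation is hard to detect.* Suppose probability measures $\pi,\pi'$ on $[A,B]^d$ satisfy $T\pi-T\pi'=\varepsilon f_N$. We claim that

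$$\chi^2(P_\pi,P_{\pi'})\le C\varepsilon^2, \tag{13}$$

with $C$ independent of $N$.

Under either law, the density of $v=\log R$ is at least a constant times $\min(e^{dv/2},e^{-qv/2})$. Let $\Delta$ be the difference of the two densities. Plancherel's theorem gives

$$\chi^2\le C\int\Delta(v)^2\big(e^{-dv/2}+e^{qv/2}\big)dv=C'\varepsilon^2\sum_{x\in\{-d/4,\,q/4\}}\int\big|m_N(x+i\xi)\,\mathbb E\rho^{x+i\xi}\big|^2d\xi.$$

On both lines, the last factor of $m_N$ has modulus at most $e^{\eta|x|}$. The product over $j$ has modulus at most

$$\prod_{j\ge j_0}(1+\xi^2/j^2)\le Ce^{\pi|\xi|}(1+|\xi|)^{1-2j_0},$$

by Euler's product for $\sinh$. By (3) and Stirling's formula,

$$|\mathbb E\rho^{x+i\xi}|\le C(1+|\xi|)^{(d+q)/2-1}e^{-\pi|\xi|}.$$

The exponentials cancel. The remaining bound $C(1+|\xi|)^{1-2j_0+(d+q)/2}$ is square integrable, which proves (13).

*Step 3: realization by admissible shapes.* Let $\pi_a$ be the measures of Proposition B.4. For a small constant $c_0>0$, put

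$$N=\Big\lfloor\frac{\log n}{4\log C_1}\Big\rfloor,\qquad a=1+\frac{c_0N^\beta}{\sqrt n},\qquad\varepsilon=\frac{\int\psi\,dT\pi_a}{\int\psi f_N}.$$

On $\operatorname{supp}\pi_a$ we have $u_\psi(\lambda/a)=0$, so $|u_\psi(\lambda)|\le C(a-1)$. Thus $|\varepsilon|\le Cc_0/\sqrt n$ by (12).

The function $f=T\pi_a-T\pi_1-\varepsilon f_N$ satisfies $\int\psi f=0$, so it lies in $\mathcal V$. It tends to zero in $\mathcal H$, by Proposition B.4(i) and the bound $\|\varepsilon f_N\|_{\mathcal H}=O(n^{-1/4})$. For large $n$, Proposition B.4(ii) therefore gives

$$T\pi_a-T\big((1+h)\pi_1\big)=\varepsilon f_N,\qquad\|h\|_\infty\le\tfrac12.$$

The two mixing measures are positive and lie on $aM_K$ and $M_K$. Their masses are equal because $\int f_N=0$, and they are bounded below. Normalize them. By (13), the resulting laws of $R$ have $\chi^2$ divergence at most $Cc_0^2/n$. For small $c_0$, their $n$-fold products are at total variation distance at most $1/2$.

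Finally, fix an interior $\kappa$, dilate both measures by $c(\kappa)$, and define $\kappa'$ by $c(\kappa')=a\,c(\kappa)$. Lemma B.1(a) gives

$$\mathcal R_n(g_p,K)\ge\tfrac14|\kappa-\kappa'|\asymp\frac{(\log n)^\beta}{\sqrt n}.$$

This completes the proof of Theorem 3.3. □
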